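\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sensitivity indices for multivariate outputs\\ from fewer runs than inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a vector output can make sensitivity analysis cheaper, and we determine by how much. If the effects of $p$ inputs have effective rank $\rho\in[1,p]$, then all the total Sobol indices, or all the Shapley effects, can be estimated to accuracy $\varepsilon$ from $O(p/(\varepsilon^2\sqrt\rho))$ runs of the model. This order is minimax optimal among all adaptive designs. No sparsity, smoothness or bound on the order of the interactions is assumed.

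\medskip
\noindent{\bf R\'esum\'e.} {\bf Indices de sensibilit\'e pour sorties multivari\'ees avec moins d'\'evaluations que d'entr\'ees.}
Si les effets de $p$ entr\'ees sont de rang effectif $\rho$, le co\^ut minimax de l'estimation des indices de Sobol totaux et des effets de Shapley \`a la pr\'ecision $\varepsilon$ est d'ordre $p/(\varepsilon^2\sqrt\rho)$.
\end{abstract}

\section{Introduction}

A numerical model may have thousands of uncertain inputs and return a whole curve or field, while only a few hundred runs can be afforded. The practitioner would still like to know how much each input matters. In global sensitivity analysis the inputs are independent random variables, and the answer is given by shares of the variance of the output: the first-order and total Sobol indices \cite{sobol,saltelli}, and the Shapley effects \cite{owenshapley}.

For a vector output, variances are replaced by traces of covariance matrices. This choice appears in \cite{lamboni}. Gamboa, Janon, Klein and Lagnoux \cite{gjkl13,gjkl14} showed that it is singled out by isometry invariance, and extended pick-freeze estimation to it. Their estimator, like the usual estimators of total indices \cite{jansen,saltelli} and of Shapley effects \cite{goda}, needs a separate run for each input. With $p$ inputs, each Monte-Carlo sample thus costs about $p$ runs, whatever the output. Rank statistics \cite{ggkl} give all the first-order indices from one sample of size $N$, but their error $N^{-1/2}$ does not resolve indices of size $1/p$ when $N\le p$. Randomized pick-freeze \cite{dcj} goes below $p$ for additive models with few active inputs.

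In this note, we prove that the geometry of the output can replace sparsity. The reason is that $N$ vector outputs have about $N^2$ inner products. We define an isometry-invariant effective rank $\rho$, and we show that the cost of the analysis is divided by $\sqrt\rho$, so that it can be as small as $\sqrt p$ when all the inputs are active. The estimator is explicit and applies to every model with a finite fourth moment. We then show that no design, even a sequential one, does better. The covariances between the coordinates of the output play no part in the indices of \cite{gjkl13}; for a linear model, they turn out to determine their cost.

The closest results we know of come from signal processing. For \emph{linear} measurements of many random signals with a common support, correlations allow one to recover supports much larger than the number of measurements \cite{pal,fengler,ramesh}, and a square-root gain in the number of signals appears in \cite{fengler,ramesh}. Here the model is deterministic and nonlinear, and inputs that are perturbed together interact. The main point (Proposition~\ref{p:pool}) is that the effective rank controls these interactions as well. The design borrows from array testing \cite{array} and from the count sketch \cite{sketch}, and its bias is removed by the multilevel method \cite{giles}.

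\section{Definitions and Properties}

\subsection{Preliminaries}

Let $p\ge2$ and $I=\{0,1,\dots,p\}$. The inputs $X=(X_i)_{i\in I}$ are independent, and the output $Y=f(X)$ takes its values in $\R^k$ or in a separable Hilbert space. We suppose that $\E\|Y\|^4<\infty$ and that the covariance $\Sigma$ of $Y$ is not zero. We want the indices of $X_1,\dots,X_p$. The variable $X_0$, which may be absent, gathers the other inputs: a seed, a scenario, or a few dominant factors that are studied separately. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual norms of $\R^p$, and $c,C$ for positive universal constants.

Let $f=\sum_{v\subset I}f_v$ be the Hoeffding decomposition and $\sigma_v^2=\E\|f_v(X_v)\|^2$, so that $\Tr\Sigma=\sum_{v\ne\emptyset}\sigma_v^2$. Given a random subset $W$ of $I$, of known law and independent of the inputs, we set
\[
\tau_i=\sum_{v\ni i}\sigma_v^2\;\P\big((v\setminus\{i\})\cap W=\emptyset\big),\qquad \tau=(\tau_1,\dots,\tau_p).
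\]
Then $\tau_i/\Tr\Sigma$ is the \emph{total index} of $X_i$ if $W=\emptyset$, and its \emph{first-order index} if $W=I$. If $\xi$ is uniform on $[0,1]$ and, given $\xi$, each element belongs to $W$ independently with probability $\xi$, then the weight of $\sigma_v^2$ is $1/|v|$ and we get the \emph{Shapley effect} \cite{owenshapley}. The indices of \cite{gjkl13} weighted by a positive matrix $M$ are obtained by replacing $f$ with $M^{1/2}f$.

Let $X'$ be an independent copy of $X$. For $R\subset I$, let $g(R)$ be the output obtained by using $X'_j$ for $j\in R$ and $X_j$ for $j\notin R$. We set
\[
d_i(R)=g(R\cup\{i\})-g(R\setminus\{i\}),\qquad d_i=d_i(\emptyset),\qquad G_i=\tfrac12\ip{d_i}{d_i(W)} .
\]
By orthogonality of the $f_v$, with $\sd$ the symmetric difference,
\begin{equation}\label{e:cov}
\E\ip{g(R)}{g(R')}=\sum_{v:\ v\cap(R\sd R')=\emptyset}\sigma_v^2 .
\end{equation}
Expanding $G_i$ gives $\E G_i=\tau_i$. The mean $\bar\tau_B$ of $B$ independent copies of $G=(G_1,\dots,G_p)$ is thus an unbiased estimator of $\tau$, of the kind used in \cite{jansen,owensmall}. We call it the \emph{classical estimator}. It costs between $(p+1)B$ and $2(p+1)B$ runs.

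We will use the following symmetry throughout. For a fixed $Q\subset I$, exchanging $X_j$ and $X_j'$ for all $j\in Q$ preserves the law of $(X,X')$, and acts by
\begin{equation}\label{e:sym}
g(R)\mapsto g(R\sd Q),\qquad d_j(R)\mapsto\pm\, d_j(R\sd Q).
\end{equation}

\subsection{Definition of the effective rank}

We set $\gamma_i=(\E\|d_i\|^4)^{1/2}$ and
\[
a=\sum_{i=1}^p\gamma_i,\qquad b=\Big(\sum_{i,j=1}^p\E\ip{d_i}{d_j}^2\Big)^{1/2},\qquad \rho=\frac{a^2}{b^2}\quad(\text{if }a>0).
\]
We call $\rho$ the \emph{effective rank} of the model. It counts the directions in which the inputs move the output around a typical point. The number $a$ is the scale on which errors are measured.

\begin{proposition}\label{p:basic}
\begin{enumerate}
\item $1\le\rho\le p$, and $\rho$ does not change if $f$ is left-composed with an isometry or a nonzero homothety.
\item $|\tau|_1\le a/2$ and $(\E|\bar\tau_B-\tau|_1^2)^{1/2}\le a/(2\sqrt B)$.
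\item If $\E\|d_i\|^4\le\kappa(\E\|d_i\|^2)^2$ for all $i$, then $a\le2\sqrt\kappa\,|\tau|_1$ for the total indices.
\item If $Y=\sum_{i=1}^pX_iy_i$ for fixed vectors $y_i$, with $\Var X_i=1$ and $\E(X_i-X_i')^4=4\kappa$, then
\[
\frac{(\Tr\Sigma)^2}{\Tr(\Sigma^2)}\le\rho\le\kappa\,\frac{(\Tr\Sigma)^2}{\Tr(\Sigma^2)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the Cauchy--Schwarz inequality, $a^2/p\le\sum_i\gamma_i^2\le b^2\le\sum_{i,j}\gamma_i\gamma_j=a^2$. The invariance is clear. (ii) By \eqref{e:sym}, $\|d_i(W)\|$ has the law of $\|d_i\|$, so that $\E G_i^2\le\gamma_i^2/4$. Both bounds follow, the second by Minkowski's inequality. (iii) Here $\E\|d_i\|^2=2\tau_i$. (iv) We have $a=2\sqrt\kappa\,\Tr\Sigma$ and $b^2=4\Tr(\Sigma^2)+4(\kappa-1)\sum_i\|y_i\|^4$, where $\kappa\ge1$ and $\sum_i\|y_i\|^4\le\Tr(\Sigma^2)$.
\end{proof}

By (iii), an $\ell^1$ error $\varepsilon a$ is a relative error of order $\varepsilon$ on the total indices when the increments have bounded kurtosis.

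A large effective rank does not require the model to be nearly additive. Take uniform signs as inputs, $s=p^{-1/2}$ and $f(x)=\bigotimes_{i=1}^p(\sqrt{1-s},\sqrt s\,x_i)$. Then $\sigma_v^2=s^{|v|}(1-s)^{p-|v|}$, so the variance is carried by interactions of order about $\sqrt p$. Yet $a^2=8p^2s^2$ and $b^2=8ps^2+4p(p-1)s^4$, which gives $\rho\ge2p/3$. On the other hand, $\rho$ cannot be read from $\Sigma$ in general. If $Y=h(X_1,\dots,X_p)Z(X_0)$ with $h$ scalar and $\|Z\|=1$, then the total indices are proportional to those of $h$ and $\rho$ is that of $h$, whatever the covariance of $Z$.

For $R,R'\subset I$ and $1\le i,j\le p$, we introduce the positive operator and the numbers
\[
A(R)=\sum_{j=1}^pd_j(R)\otimes d_j(R),\qquad e_{ji}(R,R')=\E\ip{d_j(R)}{d_i(R')}^2 .
\]
The next lemma says that $b$ also controls increments taken at two different points.

\begin{lemma}\label{l:sym}
For all $R,R'\subset I$,
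\[
\sum_{i,j=1}^pe_{ji}(R,R')=\E\Tr\big(A(R)A(R')\big)\le b^2,\qquad e_{ji}(R\sd\{i\},R')=e_{ji}(R,R').
\]
\end{lemma}

\begin{proof}
By \eqref{e:sym}, $A(R)$ has the law of $A(\emptyset)$, and $\E\Tr(A(\emptyset)^2)=b^2$. The inequality is then the Cauchy--Schwarz inequality. For the last identity, apply \eqref{e:sym} with $Q=\{i\}$ and note that $d_i(R'\sd\{i\})=d_i(R')$.
\end{proof}

\subsection{The cost of the indices}

For $1\le r\le p$, let $\mathcal F_r$ be the set of models with uniform inputs on $[0,1]$ and values in $\ell^2$ such that $a\le1$ and $b\le r^{-1/2}$. Up to a homothety, it contains every such model with $\rho\ge r$. A \emph{procedure with $N$ runs} chooses $N$ points one after the other, possibly at random and in view of the previous outputs. It observes $f$ exactly at these points and returns $\hat\tau\in\R^p$. The minimax risk over all these procedures is
\[
\mathcal R_N(r)=\inf_{\hat\tau}\ \sup_{f\in\mathcal F_r}\E|\hat\tau-\tau|_1 .
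\]

\begin{theorem}\label{t:main}
Let $p\ge2$, $1\le r\le p$ and $N\ge1$.
\begin{enumerate}
\item For the total indices and for the Shapley effects,
\[
c\,\min\Big\{1,\sqrt{\frac{p}{N\sqrt r}}\Big\}\ \le\ \mathcal R_N(r)\ \le\ C\,\min\Big\{1,\sqrt{\frac{p}{N\sqrt r}}\Big\}.
\]
The upper bound is attained by a non-adaptive design, and the lower bound already holds for outputs in $\R^{\lceil r\rceil}$.
\item For every law of $W$, in particular for the first-order indices, the same upper bound holds. Moreover $\mathcal R_N(r)\ge c$ as long as $N\le cp/\sqrt r$, even for additive models that do not depend on $X_0$.
\end{enumerate}
Both lower bounds also hold for the normalized indices $\tau/\Tr\Sigma$.
\end{theorem}

For total indices and Shapley effects, the cost of a small error $\varepsilon$ is therefore of order $p/(\varepsilon^2\sqrt r)$, without logarithmic factor. The case $r=1$ shows that the classical estimator has the optimal order for scalar outputs. For first-order indices, or when $X_0$ is absent, the theorem gives the exact order $p/\sqrt r$ at any fixed small accuracy; we do not claim that the power of $\varepsilon$ is optimal there. The upper bound is proved in Section~\ref{s:est} and the lower bounds in Section~\ref{s:low}. We have not tried to optimize the constants.

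\section{Estimation of $\tau$}\label{s:est}

\subsection{Pooling the inputs}

We place the inputs at random in an $n\times n$ array, and we resample a whole row or a whole column in each run. The index of an input is then read from the inner product between its row and its column.

Let $2\le n\le p$. Let $\alpha(1),\beta(1),\dots,\alpha(p),\beta(p)$ be uniform on $\mathbb Z/n\mathbb Z$, independent of each other and of $(X,X',W)$. The rows are $R_m=\alpha^{-1}(m)$ and the columns are $Q_m=\beta^{-1}(m)$. From the $2n$ runs $g(R_m)$ and $g(W\sd Q_m)$, we form
\[
U_i=g(R_{\alpha(i)})-g(R_{\alpha(i)+1}),\qquad
V_i=(-1)^{\mathbf 1_{i\in W}}\big(g(W\sd Q_{\beta(i)})-g(W\sd Q_{\beta(i)+1})\big),
\]
and $G^{(n)}_i=\frac12\ip{U_i}{V_i}$ for $i=1,\dots,p$. For $n>p$ we simply set $G^{(n)}=G$. In both cases, $G^{(n)}$ costs at most $2n$ runs.

\begin{proposition}\label{p:pool}
For every model, every law of $W$ and every $n\ge2$,
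\[
\E\,|G^{(n)}-G|_2^2\le\frac{10\,p\,b^2}{n^2}.
\]
\end{proposition}

\begin{proof}
We may assume that $n\le p$ and, by conditioning, that $W$ is fixed. Let $t=1/n$. For $x\in[0,1]$, let $R$ and $Q$ be independent random subsets of $\{1,\dots,p\}$, containing each element independently with probability $x$, and let $R'=W\sd Q$. We denote by $E_x$ the expectation over $(R,R')$, with $(X,X')$ fixed, and we set
\[
u_i(x)=E_x\,d_i(R),\qquad v_i(x)=E_x\,d_i(R'),\qquad \phi_i(x)=\ip{u_i(x)}{v_i(x)} .
\]
The row $R_{\alpha(i)}$ contains $i$ and the row $R_{\alpha(i)+1}$ does not. Apart from $i$, each has the law of $R\setminus\{i\}$ for $x=t$. The same holds for the columns. Hence, given $(X,X')$, the vectors $U_i$ and $V_i$ are independent, with means $u_i=u_i(t)$ and $v_i=v_i(t)$. Let $K_i$ and $K_i'$ be their conditional covariances. Since $\phi_i(0)=2G_i$,
\begin{equation}\label{e:split}
4\,\E|G^{(n)}-G|_2^2=\sum_{i=1}^p\E\big[\ip{v_i}{K_iv_i}+\ip{u_i}{K_i'u_i}+\Tr(K_iK_i')\big]+\E|\phi(t)-\phi(0)|_2^2 .
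\end{equation}

\emph{The variance.} For a real function $\psi$, the Efron--Stein inequality \cite[Theorem 3.1]{blm} reads
\[
\Var\psi(R)\le t(1-t)\sum_{j=1}^pE_t\big(\psi(R\cup\{j\})-\psi(R\setminus\{j\})\big)^2 .
\]
Apply it to $\ip{y}{g(R\cup\{i\})}$ and to $\ip{y}{g(R\setminus\{i\})}$ for every vector $y$. The variance of a difference is at most twice the sum of the variances, so that, in the order of positive operators,
\[
K_i\preceq2t\,E_t\big[A(R)+A(R\sd\{i\})\big],\qquad K_i'\preceq2t\,E_t\big[A(R')+A(R'\sd\{i\})\big].
\]
Lemma~\ref{l:sym} then gives
\begin{equation}\label{e:KK}
\E\Tr(K_iK_i')\le16\,t^2b^2 .
\end{equation}
By Jensen's inequality, $\ip{v_i}{K_iv_i}\le E_t\ip{d_i(R')}{K_id_i(R')}$. Using both parts of Lemma~\ref{l:sym},
\[
\sum_i\E\ip{v_i}{K_iv_i}\le2t\,E_t\sum_{i,j}\big[e_{ji}(R,R')+e_{ji}(R\sd\{i\},R')\big]\le4tb^2 .
\]
The same bound holds for $\sum_i\E\ip{u_i}{K_i'u_i}$. As $pt\ge1$, the sum over $i$ in \eqref{e:split} is at most $8tb^2+16pt^2b^2\le24\,pt^2b^2$.

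\emph{The interactions.} The function $u_i$ is a polynomial in $x$. Differentiating the product measure, and using the fact that differences in $i$ and in $j$ commute, we get
\[
u_i'(x)=\sum_{j\ne i}E_x\big[d_i(R\cup\{j\})-d_i(R\setminus\{j\})\big]=\sum_{j\ne i}E_x\big[d_j(R\cup\{i\})-d_j(R\setminus\{i\})\big],
\]
where $j$ ranges over $\{1,\dots,p\}$. Thus $\ip{u_i'(x)}{v_i(x)}$ is the $E_x$-mean of a signed sum of fewer than $2p$ terms, namely the $\ip{d_j(R)}{d_i(R')}$ and the $\ip{d_j(R\sd\{i\})}{d_i(R')}$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:sym},
\[
\sum_i\E\ip{u_i'(x)}{v_i(x)}^2\le2p\,E_x\sum_{i,j}\big[e_{ji}(R,R')+e_{ji}(R\sd\{i\},R')\big]\le4pb^2 .
\]
The derivative $v_i'(x)$ has the same expression with $R'$ in place of $R$, up to a change of sign for $j\in W$. So the same bound holds for $\sum_i\E\ip{u_i(x)}{v_i'(x)}^2$, and $\E|\phi'(x)|_2^2\le16pb^2$. Integrating over $[0,t]$ gives $\E|\phi(t)-\phi(0)|_2^2\le16\,pt^2b^2$.

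The right-hand side of \eqref{e:split} is therefore at most $40\,pt^2b^2$.
\end{proof}

\subsection{The estimator}

Fix integers $n\ge2$ and $B\ge1$. We set $L=\lfloor\log_2B\rfloor$ and, for $0\le l\le L$, $n_l=2^ln$ and $B_l=\lceil2^{-3l/2}B\rceil$. Let $D_0=G^{(n)}$ and, for $l\ge1$, let $D_l=G^{(n_l)}-G^{(n_{l-1})}$, the two terms being computed from the same $(X,X',W)$. Taking mutually independent copies $D_{l,m}$ of the $D_l$, we define
\[
\hat\tau_{n,B}=\sum_{l=0}^L\frac1{B_l}\sum_{m=1}^{B_l}D_{l,m}.
\]
We compare it with the classical estimator $\bar\tau_B$ built on the $B$ triples $(X,X',W)$ of level $0$.

\begin{theorem}\label{t:upper}
The estimator $\hat\tau_{n,B}$ uses at most $17nB$ runs. For every model and every law of $W$,
\begin{equation}\label{e:upper}
\E|\hat\tau_{n,B}-\bar\tau_B|_2^2\le\frac{240\,p\,b^2}{n^2B},\qquad
\big(\E|\hat\tau_{n,B}-\tau|_1^2\big)^{1/2}\le\frac1{\sqrt B}\Big(\frac a2+\frac{16\,p\,b}{n}\Big).
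\end{equation}
Moreover, $\hat\tau_{n,B}$ is unbiased as soon as $nB\ge2p$, and $\sqrt B(\hat\tau_{n,B}-\tau)$ converges in distribution to a centered Gaussian vector as $B\to\infty$.
\end{theorem}

\begin{proof}
A copy of $D_l$ costs at most $3n_l$ runs, and
\[
\sum_{l=0}^L3n_lB_l\le3n\Big(B\sum_{l\ge0}2^{-l/2}+2^{L+1}\Big)\le17nB .
\]
Let $\eta^2=10pb^2/n^2$. The mean of $\hat\tau_{n,B}-\bar\tau_B$ is $\E(G^{(n_L)}-G)$. By Proposition~\ref{p:pool}, its squared norm is at most $4^{-L}\eta^2\le\eta^2/B$. Level $0$ contributes a mean of $B$ copies of $G^{(n)}-G$, whose total variance is at most $\eta^2/B$. For $l\ge1$, we have $\E|D_l|_2^2\le9\cdot4^{-l}\eta^2$. The levels are independent, so that
\[
\E|\hat\tau_{n,B}-\bar\tau_B|_2^2\le\frac{\eta^2}B\Big(2+9\sum_{l\ge1}2^{-l/2}\Big)\le\frac{24\eta^2}B .
\]
The second bound follows from $|\cdot|_1\le\sqrt p\,|\cdot|_2$ and Proposition~\ref{p:basic}(ii). If $nB\ge2p$, then $n_L>p$, hence $G^{(n_L)}=G$ and the bias vanishes. Finally $D_l=0$ when $n_{l-1}>p$. Only a fixed number of levels remains as $B\to\infty$, and the central limit theorem applies to each of them.
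\end{proof}

Since $pb=ap/\sqrt\rho$, the choice $n\approx p/\sqrt\rho$ gives the error bound of the classical estimator, up to a constant, with $O(Bp/\sqrt\rho)$ runs instead of $Bp$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
Let $n=\lceil p/\sqrt r\rceil$, so that $2\le n\le2p/\sqrt r$. If $N\ge17n$, take $B=\lfloor N/(17n)\rfloor\ge N/(34n)$. By \eqref{e:upper}, the risk on $\mathcal F_r$ is at most $17\sqrt{68p/(N\sqrt r)}$. In all cases the estimator $0$ has risk at most $1/2$, and this is enough when $N<17n$.
\end{proof}

The normalization is cheap. With $2B$ more runs, let $\hat T$ be the mean of $B$ copies of $\frac12\|g(I)-g(\emptyset)\|^2$, and let $\kappa_Y=\E\|g(I)-g(\emptyset)\|^4/(2\Tr\Sigma)^2$. Then $\E(\hat T/\Tr\Sigma-1)^2\le\kappa_Y/B$ and
\[
\Big|\frac{\hat\tau_{n,B}}{\hat T}-\frac\tau{\Tr\Sigma}\Big|_1\le\frac{|\hat\tau_{n,B}-\tau|_1+|\tau|_1\,|\hat T/\Tr\Sigma-1|}{\hat T}.
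\]
If $n\ge p/\sqrt\rho$ and $B\ge32\kappa_Y$, Chebyshev's inequality shows that this is at most $C\sqrt{\kappa_Y/B}\;a/\Tr\Sigma$ with probability at least $3/4$.

\subsection{Unknown rank and sparse models}

The best choice of $n$ depends on $\rho$. If only the scale $a$ is bounded, Lepski's method \cite{lepski} removes this dependence at a logarithmic price.

\begin{corollary}
There is a procedure with at most $N$ runs, not depending on $r$, such that for every $r\in[1,p]$ and every $f\in\mathcal F_r$, we have $|\hat\tau-\tau|_1\le C(\log p)\sqrt{p/(N\sqrt r)}$ with probability at least $3/4$.
\end{corollary}

\begin{proof}
Let $q=\lceil\log_2p\rceil$. For $1\le j\le q$, let $\hat\tau^j=\hat\tau_{n,B}$ with $n=2^j$ and $B=\lfloor N/(17q2^j)\rfloor$, or $\hat\tau^j=0$ if this $B$ is zero. Let $x_j=34q\sqrt{34\cdot2^j/N}$. We return $\hat\tau^j$ for the smallest $j$ such that $|\hat\tau^j-\hat\tau^{j'}|_1\le2x_{j'}$ for all $j'\ge j$.

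Let $j_*$ be the smallest $j$ with $2^j\ge p/\sqrt r$. For $j\ge j_*$ we have $\E|\hat\tau^j-\tau|_1^2\le x_j^2/(4q)$, by \eqref{e:upper} if $B\ge1$ and by $|\tau|_1\le1/2$ otherwise. So, with probability at least $3/4$, $|\hat\tau^j-\tau|_1\le x_j$ for all $j\ge j_*$. On this event the selected index is at most $j_*$, and the error is at most $3x_{j_*}$.
\end{proof}

The gain due to the rank can also be combined with the gain due to sparsity. We call $X_i$ \emph{inactive} if $d_i=0$ almost surely.

\begin{corollary}
Let $x>0$ and $\kappa\ge1$ be given. Suppose that each of $X_1,\dots,X_p$ is either inactive or satisfies $\sigma_{\{i\}}^2\ge x$ and $\gamma_i\le\kappa\sigma_{\{i\}}^2$. For any integer $n\ge\max\{2,b/x\}$, the set of active inputs can be recovered from $C\kappa^2n\log p$ runs, with probability at least $1-1/p$.
\end{corollary}

\begin{proof}
Take $W=\emptyset$. In the proof of Proposition~\ref{p:pool} we then have $v_i=u_i$ and $K_i'=K_i$ (for $n>p$, read $u_i=d_i$ and $K_i=0$). The mean $m_i=\E G_i^{(n)}=\frac12\E\|u_i\|^2$ vanishes if $X_i$ is inactive. It is always at least $\sigma_{\{i\}}^2$, because $\E(u_i\mid X_i,X_i')=f_{\{i\}}(X_i')-f_{\{i\}}(X_i)$. By $\E\|u_i\|^4\le\gamma_i^2$ and \eqref{e:KK},
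\[
4\,\E(G_i^{(n)})^2=\E\big[\|u_i\|^4+2\ip{u_i}{K_iu_i}+\Tr(K_i^2)\big]\le(\gamma_i+4b/n)^2 .
\]
The standard deviation of $G_i^{(n)}$ is thus at most $3\kappa\max\{m_i,x\}$. A mean of $\lceil324\kappa^2\rceil$ copies is within $\frac13\max\{m_i,x\}$ of $m_i$ with probability at least $3/4$. By Hoeffding's inequality, the median of $C\log p$ such means has this property with probability at least $1-p^{-2}$. We declare $X_i$ active when this median exceeds $x/2$.
\end{proof}

With $s$ active inputs of comparable importance and $\kappa$ bounded, the cost is $O((s/\sqrt\rho)\log p)$. It can be as small as $O(\sqrt s\log p)$, to be compared with the order $s\log p$ of \cite{dcj}.

\section{No design does better}\label{s:low}

We now prove the converse part of Theorem~\ref{t:main}. We follow Assouad's method \cite[Chapter 2]{tsybakov}, and we handle adaptive designs by Gaussian conditioning, as is usual for matrix-vector queries (see for instance \cite{sun}). We write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. We use the standard inequalities $\TV^2\le2h^2$, $\TV^2\le\KL/2$ and $\KL\le\chi^2$, and the joint convexity of $\KL$.

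Let $J,k\ge1$ be integers and $0<\delta\le1$. We draw a model at random in three stages, the variables of each stage being independent given the previous ones:
\[
\omega\text{ uniform on }\{-1,1\}^p,\qquad
\theta_{iw}\in\{1,2\}\text{ with }\P(\theta_{iw}=2)=\frac{1+\delta\omega_i}2,\qquad
y_{iw}\sim\mathcal N\Big(0,\frac{\theta_{iw}}k\Id_k\Big),
\]
for $1\le i\le p$ and $1\le w\le J$. We cut $[0,1]$ into $J$ equal cells, denote by $w(x_0)$ the cell of $x_0$, and set
\begin{equation}\label{e:hard}
f(x)=\sqrt s\,\sum_{i=1}^p\epsilon(x_i)\,y_{i,w(x_0)},\qquad s=\frac1{1000\,p},
\end{equation}
where $\epsilon=-1$ on $[0,1/2]$ and $\epsilon=1$ on $(1/2,1]$. A run thus amounts to choosing a cell $w$ and a vector $z\in\{-1,1\}^p$, and observing $\sum_iz_iy_{iw}$.

We will bound a Bayes risk, so we may fix the internal randomness of the procedure. Let $\mathcal G_m$ be the $\sigma$-field generated by its first $m$ observations. We denote by $P_\theta$ and $P_\omega$ the laws of the $N$ observations given $\theta$ and given $\omega$.

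Given $\theta$, write $y_{iw}=Z^wS_we_i$, where $(e_i)$ is the canonical basis of $\R^p$, $S_w$ is the diagonal matrix with entries $\sqrt{\theta_{iw}/k}$, and the $Z^w$ are independent $k\times p$ matrices with independent standard Gaussian entries. Let $\Pi_m^w$ be the orthogonal projector onto the span of the vectors $S_wz$ for those of the first $m$ runs that use the cell $w$. It is $\mathcal G_{m-1}$-measurable. We have the following property.
\begin{itemize}
\item[$(*)$] The matrices $Z^w\Pi_m^w$ are $\mathcal G_m$-measurable. Given $\mathcal G_m$, the family $(Z^w(\Id_p-\Pi_m^w))_w$ has the law of $(\tilde Z^w(\Id_p-\Pi_m^w))_w$, where the $\tilde Z^w$ are new independent standard Gaussian matrices.
\end{itemize}
This follows by induction on $m$. Indeed, the next run $(w,z)$ is $\mathcal G_m$-measurable, all that it reveals is the image by $Z^w$ of the vector $(\Id_p-\Pi_m^w)S_wz$, and the images of orthogonal subspaces by a standard Gaussian matrix are independent.

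The number $\lambda^{iw}=\ip{e_i}{\Pi_N^we_i}$ measures how much of $y_{iw}$ has been observed. Summing the ranks of the projectors gives
\begin{equation}\label{e:budget}
\sum_{i,w}\lambda^{iw}\le N .
\end{equation}
The next lemma shows that $\lambda^{iw}$ must reach $k^{-1/2}$ before $\theta_{iw}$ can be guessed.

\begin{lemma}\label{l:one}
Suppose that $\theta$ and $\theta'$ differ only in that $\theta_{iw}=1$ and $\theta'_{iw}=2$. Then $h^2(P_\theta,P_{\theta'})\le2\sqrt k\;\E(\lambda^{iw}\mid\theta)$.
\end{lemma}

\begin{proof}
All expectations are taken given $\theta$. Let $\lambda_m=\ip{e_i}{\Pi_m^we_i}$ and $\mu_m=Z^w\Pi_m^we_i$. By $(*)$, the law of $Z^we_i$ given $\mathcal G_m$ is $\mathcal N(\mu_m,(1-\lambda_m)\Id_k)$. The law of the coefficients under $\theta'$ has density $2^{-k/2}\exp(\|Z^we_i\|^2/4)$ with respect to their law under $\theta$. Taking the conditional expectation, the likelihood ratio on $\mathcal G_m$ is the martingale
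\[
\Lambda_m=(1+\lambda_m)^{-k/2}\exp\Big(\frac{\|\mu_m\|^2}{2(1+\lambda_m)}\Big).
\]
The sequence $(\lambda_m)$ is nondecreasing and predictable, with $\lambda_0=0$. Hence $\nu=\max\{m\le N:\lambda_m\le k^{-1/2}\}$ is a stopping time, and $\P(\nu<N)\le\sqrt k\,\E\lambda_N$ by Markov's inequality. Conditioning on $\mathcal G_\nu$ in $\E\|Z^we_i\|^2=k$ gives $\E\|\mu_\nu\|^2=k\,\E\lambda_\nu$. Since $\log(1+\lambda_\nu)\le\lambda_\nu$ and $(1+\lambda_\nu)^{-1}\ge1-k^{-1/2}$,
\[
-\E\log\Lambda_\nu\le\frac k2\,\E\lambda_\nu-\frac{1-k^{-1/2}}2\,\E\|\mu_\nu\|^2=\frac{\sqrt k}2\,\E\lambda_\nu .
\]
Let $h_\nu^2=1-\E\sqrt{\Lambda_\nu}=\frac12\E(\sqrt{\Lambda_\nu}-1)^2$. From $1-x\le-\log x$ we get $h_\nu^2\le\frac14\sqrt k\,\E\lambda_N$. Finally, using $x\le\frac32+\frac12(x-1)^2$,
\[
h^2(P_\theta,P_{\theta'})=1-\E\sqrt{\Lambda_N}\le h_\nu^2+\E\big[\sqrt{\Lambda_\nu}\,\mathbf 1_{\nu<N}\big]\le2h_\nu^2+\tfrac32\,\P(\nu<N)\le2\sqrt k\,\E\lambda_N . \qedhere
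\]
\end{proof}

Let $\omega^i$ be $\omega$ with its $i$th sign reversed, and let $\Delta_i(\omega)=\TV(P_\omega,P_{\omega^i})$.

\begin{lemma}\label{l:all}
If $\delta\le1/2$, or if $\delta=J=1$, then $\sum_{i=1}^p\E\,\Delta_i(\omega)^2\le64\,\delta^2\sqrt k\,N$.
\end{lemma}

\begin{proof}
If $\delta=J=1$, then $\theta_{i1}=(3+\omega_i)/2$. As $\Delta_i$ does not depend on $\omega_i$, Lemma~\ref{l:one} gives $\E\Delta_i^2\le4\sqrt k\,\E(\lambda^{i1}\mid\omega_i=-1)\le8\sqrt k\,\E\lambda^{i1}$. We conclude by \eqref{e:budget}.

Suppose now that $\delta\le1/2$. Fix $\omega$, $i$ and, for the moment, all the $\theta_{jw}$ with $j\ne i$. Take as reference the law of the observations when $\theta_{iw}=1$ for all $w$, and let $\Lambda^w$ be the likelihood ratio for changing only $\theta_{iw}$ to $2$. By the conditional independence of the cells in $(*)$, the likelihood ratio for changing several of them is the product of the corresponding $\Lambda^w$. So, if the $\theta_{iw}$ are independent and equal to $2$ with probabilities $q_w$, the observations have density
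\[
\prod_{w=1}^J(1-q_w+q_w\Lambda^w).
\]
Let $P$ be this law when all the $q_w$ equal $q=(1+\delta\omega_i)/2$. Let $P'$ be this law when they all equal $1-q$, and $P^w$ when $q_w=1-q$ and the others equal $q$. The product form gives $\log(dP/dP')=\sum_w\log(dP/dP^w)$, hence
\[
\KL(P,P')=\sum_w\KL(P,P^w).
\]
By convexity, $\KL(P,P^w)$ is at most the mean, over the $\theta_{iw'}$ with $w'\ne w$, of
\[
\KL\big((1-q)P_\theta+qP_{\theta'},\ qP_\theta+(1-q)P_{\theta'}\big)\le4\delta^2\int\frac{(dP_\theta-dP_{\theta'})^2}{dP_\theta+dP_{\theta'}}\le16\,\delta^2h^2(P_\theta,P_{\theta'}).
\]
Here $\theta$ and $\theta'$ are as in Lemma~\ref{l:one}, and we used $\KL\le\chi^2$ and $1/4\le q\le3/4$. We apply Lemma~\ref{l:one}, and we average over the $\theta_{jw}$ with $j\ne i$, by convexity again. Since $\P(\theta_{iw}=1\mid\omega)\ge1/4$,
\[
\KL(P_\omega,P_{\omega^i})\le32\,\delta^2\sqrt k\sum_w\E(\lambda^{iw}\mid\omega,\theta_{iw}=1)\le128\,\delta^2\sqrt k\sum_w\E(\lambda^{iw}\mid\omega).
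\]
It remains to use $\TV^2\le\KL/2$, to sum over $i$ and to apply \eqref{e:budget}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:main}]
\emph{Choice of the parameters.} For (i), we take
\[
k=\lceil r\rceil,\qquad \delta=\min\Big\{\frac12,\ \frac1{48}\sqrt{\frac p{N\sqrt k}}\Big\},\qquad \pi=\P(0\notin W),
\]
so that $\pi=1$ for the total indices and $\pi=1/2$ for the Shapley effects. The integer $J$ is chosen below. For (ii), we take $\delta=J=\pi=1$ and $k=\max\{\lceil r\rceil,2^{14}\}$, and we assume that $N\le p/(48^2\sqrt k)$. The model \eqref{e:hard} is then additive and does not depend on $x_0$. In both cases, Lemma~\ref{l:all} and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:tv}
\sum_{i=1}^p\E\,\Delta_i(\omega)\le\frac p6 .
\end{equation}

\emph{The model is in $\mathcal F_r$ with high probability.} We have $\E\|y_{iw}\|^4\le12$, and $\E\ip{y_{iw}}{y_{jw}}^2\le4/k$ for $i\ne j$. The difference of two independent signs has second moment $2$ and fourth moment $8$. Since $r\le\min\{k,p\}$,
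\[
\E\,a\le\sqrt{96}\,sp\le\frac1{100},\qquad \E\,b^2\le s^2\Big(96p+\frac{16p^2}k\Big)\le\frac{112}{10^6\,r}.
\]
By Markov's inequality, $\P(f\notin\mathcal F_r)\le1/48$.

\emph{The indices reflect $\omega$.} We call $i$ \emph{typical} if
\[
\Big|\frac{\tau_i}{s\pi}-\frac{3+\delta\omega_i}2\Big|\le\frac\delta4 .
\]
The only nonzero Hoeffding components of $f$ are the $f_{\{i\}}$ and the $f_{\{0,i\}}$, and
\[
\frac{\tau_i}s=\frac\pi J\sum_w\|y_{iw}\|^2+(1-\pi)\Big\|\frac1J\sum_wy_{iw}\Big\|^2 .
\]
In case (i), the law of large numbers allows us to choose $J$ so that each $i$ is typical with probability at least $95/96$. In case (ii) the same is true by Chebyshev's inequality, since $\Var(\|y_{i1}\|^2\mid\omega)\le8/k$.

\emph{The procedure often ranks two inputs wrongly.} Form $\lfloor p/2\rfloor\ge p/3$ disjoint pairs of inputs. We call a pair $\{i,j\}$ \emph{inverted} if $\omega_i\ne\omega_j$ and $(\hat\tau_i-\hat\tau_j)(\omega_i-\omega_j)\le0$. Given the other signs, this has probability at least $\frac14(1-\TV(P_{+-},P_{-+}))$, where the subscripts are the values of $(\omega_i,\omega_j)$. We apply the triangle inequality through $P_{++}$ and through $P_{--}$, and we average the two bounds. The pair is thus inverted with probability at least $\frac14(1-\E\Delta_i-\E\Delta_j)$. By \eqref{e:tv}, the expected number of inverted pairs is at least $p/24$.

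We discard the pairs that contain an atypical input, and we discard all the pairs if $f\notin\mathcal F_r$. Each of these operations removes at most $p/96$ pairs on average, so at least $p/48$ inverted pairs remain on average. For each of them, $\tau_i$ and $\tau_j$ are ordered as $\omega_i$ and $\omega_j$, and
\[
|\hat\tau_i-\tau_i|+|\hat\tau_j-\tau_j|\ge|\tau_i-\tau_j|\ge\frac{s\pi\delta}2 .
\]
Therefore
\[
\sup_{f\in\mathcal F_r}\E|\hat\tau-\tau|_1\ge\E\big[|\hat\tau-\tau|_1\mathbf 1_{f\in\mathcal F_r}\big]\ge\frac p{48}\cdot\frac{s\pi\delta}2=\frac{\pi\delta}{96000},
\]
which proves both lower bounds.

The count of inverted pairs only involves the order of the $\hat\tau_i$, so it also applies to an estimator of $\tau/\Tr\Sigma$. For the models \eqref{e:hard} that belong to $\mathcal F_r$, we have $\Tr\Sigma=\frac12\sum_{i=1}^p\E\|d_i\|^2\le a/2\le1/2$. Normalizing thus only widens the gaps $|\tau_i-\tau_j|$, and the last assertion follows.
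\end{proof}

\end{document}
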